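# Singular values, discrepancy, and the number of clusters in contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all but $k$ singular values of a normalized contingency table are at most $\varepsilon$. We determine how many row and column clusters are needed, in the worst case, to bring the discrepancy of the table below a given $\gamma$. Known regularity lemmas give a number exponential in $k$. We show that this can be improved as soon as $\gamma>\sqrt\varepsilon$. There are thresholds $\varepsilon=\delta_1<\delta_2<\dots$, defined by a moment problem and equal to $\varepsilon^{1/j}$ for even $j$, such that the answer is $\exp\Theta(k^{1/j})$ whenever $\delta_j<\gamma<\delta_{j+1}$. The upper bound holds in spectral norm, and the clusters are computed from the factors of correspondence analysis. This gives a multiway mixing lemma which, unlike that of [5], involves neither cluster variances nor balancing conditions. For graph Laplacians, the corresponding thresholds are the integer ratios of eigenvalues.

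*Key words:* Normalized contingency table, Biclustering, Discrepancy, Cluster variances, Weak regularity, Threshold rank

## 1 Introduction

Biclustering summarizes a large nonnegative array, such as a table of word counts or gene expression levels, by a small table of densities between groups of rows and groups of columns. The summary is faithful if it predicts the total weight of every subtable, that is, if the discrepancy is small. In practice one inspects the singular values of the normalized table, finds $k$ of them above a level $\varepsilon$, and clusters the corresponding singular vectors. We ask what this spectral information guarantees by itself.

For one cluster the answer is the Expander Mixing Lemma, see Butler [9]. Bolla [5] proved a multiway version. Under balancing conditions on the margins and the cluster sizes, $k$ spectral clusters of the rows and of the columns form $O(\sqrt{2k}\,(S_{row}+S_{col})+\varepsilon)$-volume regular pairs, where $S_{row}^2$ and $S_{col}^2$ are the $k$-variances of the representatives. A converse appears in [6]. The variances, however, measure how well the representatives can be clustered, and they need not be small.

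The unconditional results use many more clusters. Extending the weak regularity lemma of Frieze and Kannan [10], Oveis Gharan and Trevisan [17] approximate such a graph within $O(\varepsilon)$ in cut norm by $O(k/\varepsilon^2)$ cut matrices; see also [4]. This gives $2^{O(k/\varepsilon^2)}$ clusters. The variance estimate of Bolla et al. [8] uses $2^{k-1}$ clusters. We know of no earlier bound under this spectral hypothesis that is subexponential in $k$.

Our main result is that for every table, all positive integers $j,k$, and every $\eta>0$,

$$
\exp O_\eta\big(jk^{1/j}\big)\ \text{ clusters suffice for discrepancy }\ \delta_j(s_{k+1})+\eta .
$$

Here $s_{k+1}$ is the $(k+1)$th singular value, and $\delta_j(\varepsilon)$ is the largest mean of a random variable in $[-1,1]$ whose moments of order at least $j$ lie in $[-\varepsilon,\varepsilon]$. Both the thresholds and the exponents are best possible. For fixed $\varepsilon$ and $\gamma$, the worst case is as follows.

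| Required discrepancy | Number of clusters |
|---|---|
| $\gamma<\varepsilon$ | unbounded |
| $\varepsilon<\gamma<\varepsilon^{1/2}$ | $\exp\Theta(k)$ |
| $\varepsilon^{1/2}<\gamma<\delta_3(\varepsilon)$ | $\exp\Theta(k^{1/2})$ |
| $\delta_3(\varepsilon)<\gamma<\varepsilon^{1/4}$ | $\exp\Theta(k^{1/3})$ |
| $\delta_j(\varepsilon)<\gamma<\delta_{j+1}(\varepsilon)$ | $\exp\Theta(k^{1/j})$ |

The reason is the nonnegativity of the entries. If a table resists clustering into $e^{d}$ parts, we find about $d$ martingale differences that it transmits well. By nonnegativity it also transmits their $j$-fold products, and this forces about $(d/j)^j$ singular values above a lower level.

Section 2 introduces the discrepancy and the thresholds. Section 3 carries out the argument with products. Section 4 contains the main theorem and the matching lower bound. Section 5 discusses computation, an application to the $\chi^2$ statistic, and graphs.

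## 2 SVD and block approximation of contingency tables

Let $\mathbf C=(c_{xy})$ be a nonnegative table on the finite sets $Row$ and $Col$, with total sum 1, positive row sums $p_x$, and positive column sums $q_y$. For $X\subset Row$ and $Y\subset Col$, let $\mathrm{Vol}(X)$ and $\mathrm{Vol}(Y)$ be their $p$- and $q$-measures, and let $c(X,Y)$ be the sum of the entries in $X\times Y$.

We identify the normalized table $(c_{xy}/\sqrt{p_xq_y})$ with the operator

$$
A:L^2(q)\to L^2(p),\qquad (Af)(x)=\frac1{p_x}\sum_y c_{xy}f(y).
$$

Operators arising from tables in this way are called *Markov operators*. They have norm 1, and their adjoints and products are again Markov operators. Let $1=s_1\ge s_2\ge\dots$ be the singular values of $A$, continued by zeros, and let $v_i\in L^2(p)$ and $u_i\in L^2(q)$ be orthonormal singular vectors. The points $(v_1(x),\dots,v_r(x))$ are the $r$-dimensional *row representatives* of correspondence analysis.

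We also use functions $F$ on the rows or columns with values in a Euclidean space of any finite dimension. The Euclidean norm is $|\cdot|$, and $\|F\|^2$ is the mean of $|F|^2$ under the marginal measure. Operators act coordinatewise, which does not change their norms. For a partition $P$, let $E_P$ be the orthogonal projection that replaces a function by its weighted mean on each cluster. Put

$$
[F]_K=\max_{|P|\le K}\|E_PF\|,\qquad S_K^2(F)=\|F\|^2-[F]_K^2 .
$$

Thus $S_K^2(F)$ is the weighted $K$-variance of $F$, the optimum of the weighted $K$-means problem.

**Definition 1.** Let $P=(R_a)$ and $P'=(C_b)$ be partitions of the rows and of the columns, each into at most $K$ clusters. A *$K$-block table* has entries $\hat c_{xy}=p_xq_y\beta_{ab}$ for $x\in R_a$, $y\in C_b$, with real $\beta_{ab}$. Equivalently, its operator $(Bf)(x)=p_x^{-1}\sum_y\hat c_{xy}f(y)$ satisfies $B=E_PBE_{P'}$. The *spectral $K$-way discrepancy* $\mathrm{sd}_K(\mathbf C)$ is the minimum of $\|A-B\|$ over all $K$-block tables.

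Since $B$ has rank at most $K$, we have $\mathrm{sd}_K(\mathbf C)\ge s_{K+1}$. If $\|A-B\|\le\gamma$, then

$$
|c(X,Y)-\hat c(X,Y)|\le\gamma\sqrt{\mathrm{Vol}(X)\mathrm{Vol}(Y)}\qquad\text{for all }X\subset Row,\ Y\subset Col. \tag{1}
$$

Moreover, every cluster pair is then $\gamma$-volume regular in the sense of [5]. This means that for $X\subset R_a$ and $Y\subset C_b$,

$$
|c(X,Y)-\rho_{ab}\mathrm{Vol}(X)\mathrm{Vol}(Y)|\le\gamma\sqrt{\mathrm{Vol}(R_a)\mathrm{Vol}(C_b)},\qquad \rho_{ab}=\frac{c(R_a,C_b)}{\mathrm{Vol}(R_a)\mathrm{Vol}(C_b)} .
$$

Indeed, the difference on the left equals

$$
\langle 1_X,(A-E_PAE_{P'})1_Y\rangle=\langle (I-E_P)1_X,A1_Y\rangle+\langle E_P1_X,A(I-E_{P'})1_Y\rangle . \tag{2}
$$

On the right of (2) we may replace $A$ by $A-B$. It remains to use $\|(I-E_P)1_X\|^2\le\mathrm{Vol}(R_a)/4$ and the analogous bound for $Y$.

**Definition 2.** For an integer $j\ge1$ and $0\le\varepsilon\le1$, let

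$$
\delta_j(\varepsilon)=\max\big\{\mathbb EZ:\ |Z|\le1,\ \ |\mathbb EZ^i|\le\varepsilon\ \text{ for all integers } i\ge j\big\},
$$

where $Z$ runs over real random variables.

The maximum exists by weak compactness, and it is nondecreasing in $\varepsilon$.

**Lemma 3.**

(i) *We have $\varepsilon^{1/j}\le\delta_j(\varepsilon)\le\varepsilon^{1/(j+1)}$, with equality on the left if $j=1$ or $j$ is even. Also $\delta_j(\varepsilon)\le1-(1-\varepsilon)/j$. For $0<\varepsilon<1$, the sequence $\delta_j(\varepsilon)$ increases strictly to 1.*

(ii) *For every $\eta>0$ there are $\xi>0$ and an integer $N\ge0$, depending only on $\eta$, with the following property for all $j$ and $\varepsilon$. If $|Z|\le1$ and*

$$
|\mathbb EZ^i|\le\varepsilon+\xi^i\qquad(j\le i\le j+N),
$$

*then $\mathbb EZ\le\delta_j(\varepsilon)+\eta$. For even $j$ one may take $\xi=\eta$ and $N=0$.*

**Proof.** (i) The constant $\varepsilon^{1/j}$ is feasible. For a feasible $Z$, Jensen's inequality gives $\mathbb EZ\le\varepsilon^{1/i}$, where $i$ is the even one of $j,j+1$. The equality $\delta_1(\varepsilon)=\varepsilon$ is immediate. The last inequality follows from $1-z^j\le j(1-z)$ on $[-1,1]$.

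If $j$ is odd and $0<\varepsilon<1$, then $\mathbb EZ=\varepsilon^{1/(j+1)}$ would force $Z$ to be constant, with $j$th moment greater than $\varepsilon$. Hence $\delta_j(\varepsilon)<\varepsilon^{1/(j+1)}\le\delta_{j+1}(\varepsilon)$ for every $j$.

(ii) For even $i$, the hypothesis gives $\mathbb EZ\le(\varepsilon+\xi^i)^{1/i}\le\varepsilon^{1/i}+\xi$. This proves the last sentence.

Suppose that the general claim fails for $\xi=1/n$ and $N=n$, for every $n\ge1$, with counterexamples $j_n,\varepsilon_n,Z_n$. Since $t^j-t^{j+1}\le1/j$ on $[0,1]$, we have $\varepsilon^{1/(j+1)}\le\varepsilon^{1/j}+1/j$. The preceding estimate therefore gives

$$
\mathbb EZ_n\le\delta_{j_n}(\varepsilon_n)+1/j_n+1/n,
$$

so the $j_n$ are bounded. Along a subsequence, $j_n=j$, $\varepsilon_n\to\varepsilon$, and $Z_n\to Z$ in distribution. Then $Z$ is feasible for $\delta_j(\varepsilon)$, and $\mathbb EZ\ge\limsup\delta_j(\varepsilon_n)+\eta$. In particular $\varepsilon>0$. But $\min(1,\varepsilon_n/\varepsilon)Z$ is feasible for $\delta_j(\varepsilon_n)$, and its mean tends to $\mathbb EZ$. This is a contradiction. ∎

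The odd thresholds differ from $\varepsilon^{1/j}$ in general. Let $Z$ equal $\varepsilon^{1/4}/2$ with probability $8/9$ and $-\varepsilon^{1/4}$ otherwise. Its third moment vanishes, so $\delta_3(\varepsilon)\ge\varepsilon^{1/4}/3$.

In the sequel, $j,k$ are positive integers, $0<\eta<1$, and

$$
\delta=\delta_j(s_{k+1}),\qquad H=jk^{1/j}.
$$

The constant in $O_\eta(\cdot)$ depends on $\eta$ only. Since $H\ge\max(1,\ln k)$, factors polynomial in $k$ are absorbed in $\exp O_\eta(H)$.

## 3 Tensor powers of representatives

For a nonzero vector-valued function $F$ on the columns, let

$$
\Psi_i(F)=\mathbb E\cos^{2i}\angle\big(F(y),F(y')\big),
$$

where $y,y'$ are drawn independently with probabilities $q_y|F(y)|^2/\|F\|^2$. Let $\Pi$ be the orthogonal projection onto the span of the first $k$ right singular vectors, or of all of them if there are fewer. Then

$$
\|AF\|\le s_{k+1}\|F\|+\|\Pi F\|. \tag{3}
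$$

**Lemma 4.** *For every $F\ne0$ there is a random variable $Z$ in $[-1,1]$ such that $\mathbb EZ=\|AF\|/\|F\|$ and*

$$
|\mathbb EZ^i|\le s_{k+1}+\big(k\Psi_i(F)\big)^{1/4}\qquad(i\ge1).
$$

**Proof.** Assume $\|F\|=1$, and choose $G$ on the rows with $\|G\|=1$ and $\langle G,AF\rangle=\|AF\|$. The numbers $c_{xy}|G(x)||F(y)|$ are nonnegative, and their sum is at most 1 by the Cauchy–Schwarz inequality. Let $Z$ take the values $\cos\angle(G(x),F(y))$ with these probabilities, and the value 0 with the remaining probability.

Put $F^{(i)}=F^{\otimes i}/|F|^{i-1}$, with value 0 where $F=0$, and define $G^{(i)}$ likewise. Both have norm 1, and $\mathbb EZ^i=\langle G^{(i)},AF^{(i)}\rangle$. In particular $\mathbb EZ=\|AF\|$. By the Cauchy–Schwarz inequality and the orthonormality of the $u_l$,

$$
\|\Pi F^{(i)}\|^2=\sum_{y,y'}q_yq_{y'}\Big(\sum_{l\le k}u_l(y)u_l(y')\Big)\big\langle F^{(i)}(y),F^{(i)}(y')\big\rangle\le\sqrt{k\,\Psi_i(F)} .
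$$

Now apply (3) to $F^{(i)}$. ∎

The quantities $\Psi_i$ are small for functions built from many martingale differences.

**Lemma 5.** *Let $\Omega\subset Col$ be nonempty and equipped with the conditional measure $q(\cdot\mid\Omega)$. Let $m_1,\dots,m_d$ be martingale differences on $\Omega$ with $|m_l|\le b$. Put $M=d^{-1/2}(m_1,\dots,m_d)$ on $\Omega$ and $M=0$ elsewhere. If $\xi,N$ are as in Lemma 3(ii) and*

$$
d\ge4(N+1)\Big(\frac b{\eta\xi}\Big)^4H, \tag{4}
$$

*then*

$$
\|AM\|\le(\delta+\eta)\|M\|+2\eta\sqrt{\mathrm{Vol}(\Omega)} .
$$

**Proof.** Let $M'=M\,1_{\{|M|\ge\eta\}}$, so that $\|M-M'\|\le\eta\sqrt{\mathrm{Vol}(\Omega)}$. If also $\|M'\|\le\eta\sqrt{\mathrm{Vol}(\Omega)}$, we are done. Otherwise the definition of $\Psi_i$ gives

$$
\Psi_i(M')\le\eta^{-4}\,\eta^{-(4i-4)}\ \mathbb E\langle M(y),M(y')\rangle^{2i},
$$

where now $y,y'$ are independent with law $q(\cdot\mid\Omega)$.

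For fixed $y'$, the inner product is a sum of $d$ martingale differences bounded by $b^2/d$. By Azuma's inequality, its absolute value exceeds $t$ with probability at most $2\exp(-t^2d/(2b^4))$. Its $2i$th moment is therefore at most $2\,i!\,(2b^4/d)^i\le(4ib^4/d)^i$.

For $j\le i\le j+N$ we have $ik^{1/i}\le(N+1)H$. Hence, by (4),

$$
k\Psi_i(M')\le\Big(\frac{4b^4\,ik^{1/i}}{\eta^4d}\Big)^i\le\xi^{4i}.
$$

Lemmas 4 and 3(ii) give $\|AM'\|\le(\delta+\eta)\|M'\|$, and the claim follows. ∎

This already yields a weak regularity lemma with explicit constants and with the observed densities $\rho_{ab}$.

**Theorem 6.** *Let $j$ be even. Every contingency table has row and column partitions, each into at most $2^{64\eta^{-8}jk^{1/j}}$ clusters, such that for all $X\subset Row$ and $Y\subset Col$,*

$$
\Big|c(X,Y)-\sum_{a,b}\rho_{ab}\mathrm{Vol}(X\cap R_a)\mathrm{Vol}(Y\cap C_b)\Big|\le s_{k+1}^{1/j}+3\eta .
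$$

**Proof.** Put $\gamma=s_{k+1}^{1/j}+3\eta$, and start from the trivial partition $P'$ of the columns. While some $f:Col\to\{-1,1\}$ has $\|A(I-E_{P'})f\|>\gamma$, record $m=(I-E_{P'})f$ and split every cluster according to the sign of $f$.

The recorded functions are martingale differences with $|m|\le2$ and $\|m\|\le1$. If there were $d=\lceil64\eta^{-8}H\rceil$ of them, we would have $\|M\|\le1$ and $\|AM\|>\gamma$. This contradicts Lemma 5 with $\Omega=Col$, $\xi=\eta$, and $N=0$. So the process stops after fewer than $d$ steps.

Taking $f=2\cdot1_Y-1$, we then have $\|A(I-E_{P'})1_Y\|\le\gamma/2$ for all $Y$. The same process for the transposed table gives $P$ with $\|A^*(I-E_P)1_X\|\le\gamma/2$ for all $X$. Identity (2), which holds for arbitrary $X,Y$, finishes the proof. ∎

Theorem 6 says little about sets of small volume. To obtain (1) with the exact threshold, we need an inequality for unbounded, vector-valued functions.

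**Proposition 7.** *There is $K=\exp O_\eta(H)$ such that every vector-valued function $F$ on the columns satisfies*

$$
\|AF\|\le(\delta+\eta)\|F\|+3[F]_K .
$$

**Proof.** It suffices to prove this with $7\eta$ in place of $\eta$, and for $F\neq0$.

*Functions of comparable lengths.* Suppose first that $\max|F|\le e^{1/\eta}\min|F|$ on the support $\Omega$ of $F$. Scale $F$ so that $\|F\|^2=\mathrm{Vol}(\Omega)$. Then $|F|\le e^{1/\eta}$.

By truncating and rounding, choose a function $\phi:\mathbb R\to\mathbb R$ of finite range such that $\mathbb E(\zeta-\phi(\zeta))^2\le\eta^2$ for every centered normal variable $\zeta$ of variance at most $e^{2/\eta}$. Say $\phi$ takes $w\ge2$ values and $|\phi|\le b/2$. Both $w$ and $b$ depend only on $\eta$. Let $d$ be the least integer satisfying (4), and put $K_0=w^d$.

Take independent standard Gaussian vectors $g_1,\dots,g_d$, and put

$$
f_l=\langle g_l,F\rangle,\qquad \tilde F=d^{-1/2}(f_1,\dots,f_d).
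$$

Then $\mathbb E\|\tilde F\|^2=\|F\|^2$ and $\mathbb E\|A\tilde F\|^2=\|AF\|^2$. Let $P_l$ be the partition of the columns generated by $\Omega$ and $\phi(f_1),\dots,\phi(f_l)$. It has at most $w^l+1$ clusters. The functions

$$
m_l=(I-E_{P_{l-1}})\phi(f_l)
$$

vanish outside $\Omega$. For every outcome of the $g_l$, they are martingale differences on $\Omega$ bounded by $b$. Moreover,

$$
f_l-m_l=(I-E_{P_{l-1}})\big(1_\Omega(f_l-\phi(f_l))\big)+\langle g_l,E_{P_{l-1}}F\rangle .
$$

The expected squared norm of the first term is at most $\eta^2\|F\|^2$. Since $g_l$ is independent of $P_{l-1}$, that of the second term is $\mathbb E\|E_{P_{l-1}}F\|^2\le[F]_{K_0}^2$. With $M$ as in Lemma 5, it follows that

$$
\Delta:=\big(\mathbb E\|\tilde F-M\|^2\big)^{1/2}\le\eta\|F\|+[F]_{K_0}.
$$

Apply Lemma 5 to each outcome and take $L^2$ norms over the Gaussian vectors. We get

$$
\|AF\|\le\Delta+(\delta+\eta)(\|F\|+\Delta)+2\eta\|F\|\le(\delta+6\eta)\|F\|+3[F]_{K_0}. \tag{5}
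$$

*General functions.* Let $\|F\|=\|G\|=1$ and $\langle G,AF\rangle=\|AF\|$. Divide $(0,\infty)$ into the intervals

$$
I_t=\big[e^{(t+\omega)/\eta},e^{(t+1+\omega)/\eta}\big),\qquad t\in\mathbb Z,
$$

with $\omega$ uniform in $[0,1)$. Positive numbers $a,a'$ fall into different intervals with probability at most $\eta|\ln(a/a')|$, and $aa'|\ln(a/a')|\le(a^2+a'^2)/2$. So we can fix $\omega$ such that the sum of $c_{xy}|G(x)||F(y)|$ over the pairs with $|G(x)|$ and $|F(y)|$ in different intervals is at most $\eta$.

Let $\Omega_t=\{y:|F(y)|\in I_t\}$ and $F_t=F1_{\Omega_t}$, and define $G_t$ likewise. Then

$$
\|AF\|\le\eta+\sum_t\langle G_t,AF_t\rangle\le\eta+\Big(\sum_t\|AF_t\|^2\Big)^{1/2}. \tag{6}
$$

Put $k_t=\sum_{l\le k}\|u_l1_{\Omega_t}\|^2$. We have $\sum_tk_t\le k$ and $\|\Pi F_t\|^2\le k_t\|F_t\|^2$. If $k_t\le\eta^2$, then (3) and $s_{k+1}\le\delta$ give $\|AF_t\|\le(\delta+\eta)\|F_t\|$. The other indices form a set $J$ of size at most $k/\eta^2$, and for these we use (5).

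For $t\in J$, take a partition attaining $[F_t]_{K_0}$ and intersect its clusters with $\Omega_t$. This keeps the integral of $F_t$ over each cluster and does not increase the volume of the cluster. All these intersections, together with one cluster for the remaining columns, form a partition showing that

$$
\sum_{t\in J}[F_t]_{K_0}^2\le[F]_K^2,\qquad K=kK_0/\eta^2+1 .
$$

Minkowski's inequality in (6) now gives $\|AF\|\le\delta+7\eta+3[F]_K$. ∎

We remark that the case $i=1$ of Lemma 4 is a form of the local-to-global correlation inequality of Barak, Raghavendra, and Steurer [3]. Normalized tensor powers of vector representations were used in [2]. On abelian groups, the passage from functions to their products corresponds to the additive structure of the large Fourier spectrum [20, Section 4.6]. Here martingale differences take over the role of independent characters, so the table needs no symmetry.

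## 4 Regular row–column clusterings

With one cluster we have $\mathrm{sd}_1(\mathbf C)=s_2$, and (1) is the Expander Mixing Lemma for tables [9]. For several clusters, we first show that the singular vectors above the threshold $\delta$ are close to step functions.

Proposition 7 has the form of a Doeblin–Fortet inequality, and we will iterate it as is done in the theory of quasi-compact operators [11]. The iteration requires the following lemma, an instance of Maurey's sampling argument [19].

**Lemma 8.** *For every Markov operator $T$ and every positive integer $h$,*

$$
[TF]_K\le[F]_{K^h}+h^{-1/2}\|F\| .
$$

**Proof.** Write $[TF]_K=\langle Q,TF\rangle$, where $\|Q\|\le1$ and $Q$ takes at most $K$ values. Each value of $T^*Q$ is the mean of $Q$ under a probability distribution. Replace it by the average of $h$ independent samples. The resulting function $Q'$ takes at most $K^h$ values, and $\mathbb E\|Q'-T^*Q\|^2\le1/h$.

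Fix an outcome with $\|Q'-T^*Q\|^2\le1/h$, and let $P$ be the partition into its level sets. Then $\|(I-E_P)T^*Q\|\le h^{-1/2}$. Consequently $\langle T^*Q,F\rangle\le\|E_PF\|+h^{-1/2}\|F\|$. ∎

**Theorem 9.** *Suppose that $s_r\ge\delta_j(s_{k+1})+\eta$. Then the rows have a partition $P$ into at most $K=\exp O_\eta(jk^{1/j})$ clusters such that*

$$
\|f-E_Pf\|\le\eta\|f\|\qquad\text{for all }f\in U=\mathrm{Span}\{v_1,\dots,v_r\}.
$$

*In particular, the weighted $K$-variance of the $r$-dimensional row representatives is at most $\eta^2r$. The same holds for the columns.*

**Proof.** Note that $r\le k$, since $\delta\ge s_{k+1}$. Put $\alpha=\eta/3$, and let $\Pi_U$ be the orthogonal projection onto $U$.

*Step 1: iteration.* Let $T_0=I$, $T_1=A^*$, $T_2=AA^*$, and so on, multiplying alternately by $A^*$ and $A$. Apply Proposition 7, with $\eta/2$, to the table and to its transpose, and call the resulting number of clusters $K_0$. With Lemma 8, we get for every vector-valued $F$ on the rows

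$$
\|T_{l+1}F\|\le(\delta+\eta/2)\|T_lF\|+3[F]_{K_0^h}+3h^{-1/2}\|F\| .
$$

On the other hand, $\|T_nF\|\ge(\delta+\eta)^n\|\Pi_UF\|$. As $\eta\le\delta+\eta\le1$, it follows that

$$
\|\Pi_UF\|\le\Big((1-\eta/2)^n+3n\eta^{-n}h^{-1/2}\Big)\|F\|+3n\eta^{-n}[F]_{K_0^h}.
$$

Choose first $n$ and then $h$ large in terms of $\eta$. This gives

$$
\|\Pi_UF\|\le\frac\alpha2\|F\|+\kappa[F]_{K_1}, \tag{7}
$$

where $\kappa$ depends only on $\eta$ and $K_1=\exp O_\eta(H)$.

*Step 2: variances.* Let $F$ have all its coordinates in $U$, and let $\|F\|=1$. We use the energy increment method, as in [10], starting from the trivial partition. If $P$ is the current partition and $R=F-E_PF$, then by (7),

$$
\|R\|^2=\langle R,F\rangle\le\|\Pi_UR\|\le\frac\alpha2\|R\|+\kappa[R]_{K_1}.
$$

As long as $\|R\|>\alpha$, this gives $[R]_{K_1}\ge\alpha^2/(2\kappa)$. Passing to the common refinement of $P$ and a partition attaining $[R]_{K_1}$ decreases $\|R\|^2$ by at least $[R]_{K_1}^2$. There are therefore at most $4\kappa^2/\alpha^4$ steps, and

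$$
S_{K_2}^2(F)\le\alpha^2,\qquad K_2=K_1^{4\kappa^2/\alpha^4}=\exp O_\eta(H). \tag{8}
$$

*Step 3: all directions at once.* Let $V=(v_1,\dots,v_r)^T$. For a partition $P$, put

$$
e_P=V-E_PV,\qquad \Sigma_P=\sum_xp_x\,e_P(x)e_P(x)^T .
$$

Then $0\preceq\Sigma_P\preceq I$, and our aim is $\|\Sigma_P\|\le\eta^2$. If $W$ is positive semidefinite of trace 1, then (8), applied to $W^{1/2}V$, provides a partition $P$ with $|P|\le K_2$ and $\mathrm{tr}(W\Sigma_P)\le\alpha^2$.

Following the matrix multiplicative weights method [1], choose such partitions $P_1,\dots,P_\ell$ successively, where $\ell=\lceil\alpha^{-2}\ln(2r)\rceil$. For $P_t$, take $W$ proportional to $\exp(\sum_{i<t}\Sigma_{P_i})$. The Golden–Thompson inequality $\mathrm{tr}\,e^{S+\Sigma}\le\mathrm{tr}(e^Se^\Sigma)$, together with $e^{\Sigma_{P_t}}\preceq I+2\Sigma_{P_t}$, shows that the trace of this exponential grows by a factor of at most $1+2\alpha^2$ in each round. Its initial value is $r$. Therefore the average $\bar\Sigma$ of the $\Sigma_{P_t}$ satisfies

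$$
\|\bar\Sigma\|\le\frac{\ln r}\ell+2\alpha^2\le3\alpha^2 .
$$

Call a row $x$ *heavy* if $p_x|e_{P_t}(x)|^2>\alpha^4/r$ for some $t$. There are at most $\ell r^2/\alpha^4$ heavy rows, and we make each a singleton cluster. Every other row chooses $t(x)\in\{1,\dots,\ell\}$ independently and uniformly. Two such rows are put together if they choose the same $t$ and lie in the same cluster of $P_t$. The resulting partition $P$ has at most $\ell K_2+\ell r^2/\alpha^4=\exp O_\eta(H)$ clusters.

The mean of a cluster minimizes the squared error in every direction. Hence

$$
\Sigma_P\preceq\tilde\Sigma:=\sum_{x\text{ not heavy}}p_x\,e_{P_{t(x)}}(x)\,e_{P_{t(x)}}(x)^T .
$$

We have $\mathbb E\tilde\Sigma\preceq\bar\Sigma$. By independence, the expected squared Frobenius norm of $\tilde\Sigma-\mathbb E\tilde\Sigma$ is at most $(\alpha^4/r)\,\mathrm{tr}\,\bar\Sigma\le\alpha^4$. Thus $\|\Sigma_P\|\le5\alpha^2\le\eta^2$ with probability at least $3/4$.

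The statement for the columns follows by transposition. ∎

We can now prove the main theorem.

**Theorem 10.** *For every $\eta\in(0,1)$ there is a constant $\kappa(\eta)$ with the following property. For every contingency table $\mathbf C$, all positive integers $j,k$, and every $K\ge\exp(\kappa(\eta)\,jk^{1/j})$,*

$$
\mathrm{sd}_K(\mathbf C)\le\delta_j(s_{k+1})+\eta .
$$

*In particular, there are row and column partitions into at most $K$ clusters for which (1) holds with $\gamma=\delta_j(s_{k+1})+\eta$, and all cluster pairs are $\gamma$-volume regular.*

**Proof.** Let $r$ be the number of singular values that are at least $\delta+\eta/3$. If $r=0$, take $B=0$. Otherwise let $A_r$ be the sum of the first $r$ terms of the SVD. Let $P$ and $P'$ be the row and column partitions given by Theorem 9 with $\eta/3$, and put $B=E_PA_rE_{P'}$. Since $\|A_r\|\le1$,

$$
\|A-B\|\le\|A-A_r\|+\|(I-E_P)A_r\|+\|A_r(I-E_{P'})\|\le\Big(\delta+\frac\eta3\Big)+\frac\eta3+\frac\eta3 .\qquad∎
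$$

With a small constant in place of $\kappa(\eta)$, one cannot get appreciably below even the next threshold $\delta_{j+1}$.

**Theorem 11.** *Let $0<\varepsilon<1$ and $1\le j\le\ln k$. There is a symmetric table $\mathbf C$ with uniform margins and $s_{k+1}\le\varepsilon$ such that*

$$
\mathrm{sd}_K(\mathbf C)\ge(1-\eta)\,\delta_{j+1}(\varepsilon)\qquad\text{whenever}\quad \ln K\le\frac{\eta^2}{12}\,jk^{1/j}.
$$

*Moreover, for every such $K$ and every $K$-block table there are sets $X,Y$ with*

$$
|c(X,Y)-\hat c(X,Y)|\ge(1-\eta)\,\delta_{j+1}(\varepsilon)/4 .
$$

**Proof.** Put $d=\lfloor H/e\rfloor$, so that $d\ge j$ and $d\ge H/6$. Let $Z$ attain $\delta_{j+1}(\varepsilon)$. On $Row=Col=\{-1,1\}^d$, define the mixture of noisy cubes

$$
c_{xy}=4^{-d}\ \mathbb E\prod_{l=1}^d(1+Zx_ly_l). \tag{9}
$$

The entries are nonnegative and the margins are uniform. The characters $\chi_S(x)=\prod_{l\in S}x_l$ form an orthonormal eigenbasis of $A$, with eigenvalues $\mathbb EZ^{|S|}$. At most $(ed/j)^j\le k$ sets $S$ have $|S|\le j$. Hence $s_{k+1}\le\varepsilon$.

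We recall the proof of the level-one inequality, compare [12]. If $R$ is a nonempty subset of the cube with center of mass $z$, then Jensen's inequality gives

$$
\mathrm{Vol}(R)\,e^{|z|^2}\le\mathbb E_xe^{\langle z,x\rangle}\le e^{|z|^2/2}.
$$

So $|z|^2\le2\ln(1/\mathrm{Vol}(R))$. Summing over the clusters of a partition $P$ with $|P|\le K$, weighted by their volumes, we obtain

$$
\sum_{l=1}^d\|E_P\chi_{\{l\}}\|^2\le2\ln K. \tag{10}
$$

Let $B$ be the operator of a $K$-block table with row partition $P$. By (10), some coordinate function $\chi$ has $\|h\|\le\eta$, where $h=E_P\chi$. The function $g=(\chi-h)/(1+|h|)$ satisfies $|g|\le1$ and $E_Pg=0$, and

$$
\langle g,\chi\rangle=\mathbb E\,\frac{1-h^2}{1+|h|}=1-\mathbb E|h|\ge1-\eta .
$$

Consequently

$$
\langle g,(A-B)\chi\rangle=\langle g,A\chi\rangle\ge(1-\eta)\delta_{j+1}(\varepsilon),
$$

which proves the first claim. By linearity, $g$ can be replaced by a function with values $\pm1$ without decreasing the left side. Splitting the rows and columns according to the signs of this function and of $\chi$ gives four rectangles, one of which proves the second claim. ∎

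**Corollary 12.** *Let $K^*(k,\varepsilon,\gamma)$ be the least $K$ such that $\mathrm{sd}_K(\mathbf C)\le\gamma$ for every table with $s_{k+1}\le\varepsilon$. Fix $0<\varepsilon<1$ and $\gamma$ with $\delta_j(\varepsilon)<\gamma<\delta_{j+1}(\varepsilon)$. Then*

$$
\ln K^*(k,\varepsilon,\gamma)=\Theta\big(k^{1/j}\big)\qquad(k\to\infty).
$$

*For $\gamma<\varepsilon$, no finite $K$ suffices.*

**Proof.** Apply Theorems 10 and 11 with a sufficiently small fixed $\eta$. For the last sentence, take $Z\equiv\varepsilon$ and $d\ge K$ in (9). Then $s_2=s_{K+1}=\varepsilon$. ∎

Note that the lower bound uses only bounded test functions. Corollary 12 therefore remains true, with the same thresholds, if the error is measured in the $L^\infty\to L^1$ norm, which is within a factor 4 of the cut norm.

Note also that Theorem 10 fails for signed matrices. The projection onto $k$ coordinate functions of the cube has $s_{k+1}=0$. Yet by (10), approximating it within $1/2$ by a block operator requires $e^{\Omega(k)}$ clusters.

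## 5 Discussion, application, and extension to graphs

The clusters of Theorem 10 can be computed. Steps 1 and 2 in the proof of Theorem 9 only certify that certain $K$-means problems have a small optimum. Step 3 solves $O(\eta^{-2}\ln(2k))$ such problems, for linear images of the representatives, and combines the solutions at random. A constant-factor approximation algorithm for weighted $K$-means, such as local search [13], is enough: one applies Steps 1 and 2 with $\alpha$ smaller by a constant factor. Given the SVD, this is a randomized polynomial-time procedure.

Since $\kappa(\eta)$ does not depend on $j$, we may let $j$ grow with the table. Recall that $\sum_is_i^2-1$ is Pearson's mean square contingency, that is, the $\chi^2$ statistic divided by the sample size. The partitions obtained from [17] have size exponential in the sum of the squares of the large singular values. In terms of the full sum, polynomial size suffices.

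**Corollary 13.** *For $a>0$ and $0<\gamma<1$ there is $\kappa=\kappa(a,\gamma)$ such that $\mathrm{sd}_K(\mathbf C)\le\gamma$ for every table and every $K\ge(2\sum_is_i^a)^{\kappa}$.*

**Proof.** Put $\sigma=\sum_is_i^a\ge1$. Choose an even $j$ with $\ln(2\sigma)\le j\le\ln(2\sigma)+2$, and let $k=\lceil\sigma(2/\gamma)^{aj}\rceil$. Then $s_{k+1}\le(\sigma/k)^{1/a}\le(\gamma/2)^j$, while $jk^{1/j}\le4e(2/\gamma)^a\ln(2\sigma)$. Apply Theorem 10 with $\eta=\gamma/2$. ∎

The weight matrix of a directed graph without sources or sinks is a contingency table, so Theorem 10 gives out-clusters and in-clusters of small discrepancy. Their common refinement is a single partition of the vertices, whose size obeys a bound of the same form.

For a connected, undirected, edge-weighted graph, let $L=I-A$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots$. These are the eigenvalues of the normalized Laplacian. Bolla and Tusnády [7] bounded the 2-variance of the first nontrivial eigenvector by $\lambda_2/\lambda_3$, and Kwok et al. [14] approximate a single function by a step function in terms of a higher eigenvalue. For several eigenvectors, the structure theorem of [18] assumes that a partition of small conductance exists. The higher-order Cheeger inequalities [15, 16] produce sets of small conductance rather than approximations of the eigenvectors. Theorem 9 gives a purely spectral criterion, whose thresholds are the integers.

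**Corollary 14.** *Let $\Lambda>1$, $j=\lceil\Lambda\rceil-1$, and $0<\eta<1$. If $\lambda_{k+1}\ge\Lambda\lambda_r$, then the vertices have a partition $P$ into $\exp O_{\Lambda,\eta}(k^{1/j})$ clusters such that $\|f-E_Pf\|\le\eta\|f\|$ on the span of the first $r$ eigenvectors of $L$. The exponent $1/j$ is best possible for every $\Lambda$ and $\eta$.*

**Proof.** Put $\tau=1-j/\Lambda>0$. The heat operator $\exp(-\tau L/\lambda_{k+1})$ is a Markov operator with the same eigenvectors as $L$. Its singular values satisfy $s_{k+1}=e^{-\tau}$ and $s_r\ge1-\tau/\Lambda$. By Lemma 3(i),

$$
s_r-\delta_j(s_{k+1})\ge\frac{\tau-\tau^2/2}{j}-\frac\tau\Lambda=\frac{\tau^2}{2j}.
$$

So Theorem 9 applies with $\min\{\eta,\tau^2/(2j)\}$ in place of $\eta$.

For sharpness, take the $d$-dimensional cube graph with $d>j$, $r=d+1$, and $k=\sum_{i\le j}\binom di$. Then $\lambda_{k+1}=(j+1)\lambda_r\ge\Lambda\lambda_r$. By (10), a partition with the stated property has $2\ln|P|\ge(1-\eta^2)d$, and $d=\Theta(k^{1/j})$. ∎

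Some questions remain. We have not determined the order of $\ln K^*$ when $\gamma$ equals a threshold, and the constant $\kappa(\eta)$ given by the proof is large. Further, our lower bounds concern the discrepancy of the whole table. Volume regularity of the individual cluster pairs is a weaker requirement, which may be met with fewer clusters.
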